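\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bs}{{\bm{s}}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ts}{{\widetilde{\bm{s}}}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tQ}{\widetilde{Q}}

\title{Sharp global $L^2$ stability of velocity reconstruction\\
by invariant measure score matching}
\author{Claude}
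\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the velocity field of least $L^2$ norm that satisfies the stationary Fokker--Planck (FP) equation for a given score function. Chen, Das, Guo and Zhong use this field to reconstruct dynamics from unlabeled data. Their well-posedness theorem gives local Lipschitz dependence on the score in $W^{1,\infty}$, for constant isotropic diffusion and under a sign condition that forces the density to be subharmonic. We prove that the velocity error is bounded by a constant times the $L^2$ error of the score. The bound holds at every reference score in $L^p$, $p>d$, against \emph{every} square-integrable estimate. It needs no sign condition, smallness or boundary regularity, and it allows variable anisotropic diffusion. For diffusion $DI$ and a density $\rho$ with $\kappa=\sup_\Omega\rho/\inf_{\partial\Omega}\rho$, the bound holds with constant $D(\kappa+1)$ in every dimension, also in the $\rho$-weighted norm of score matching. When $\kappa\ge10$, the unweighted constant improves to $D(\kappa-1)$, which is exactly optimal for $d\ge2$. Examples show that neither the $L^2$ norm nor the condition $p>d$ can be weakened within the Lebesgue scale.
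\end{abstract}

\section{Introduction}

Many methods for learning a dynamical system, such as neural ordinary differential equations \cite{node} and sparse regression \cite{sindy}, need to know when each observation was made. Without time labels, the data describe only the invariant measure. Yang et al.\ \cite{yang} and Botvinick-Greenhouse et al.\ \cite{botvinick} fit a velocity field to this measure by solving the stationary Fokker--Planck (FP) equation on a mesh. Chen, Das, Guo and Zhong \cite{cdgz} proposed a mesh-free alternative called PINN-IMSM. It estimates the score $\bs=\nabla\log\rho$ of the invariant density by score matching \cite{hyvarinen,vincent}. It then trains a physics-informed neural network \cite{pinn} to find the velocity $\bv^*$ of least energy compatible with that estimate.

In this paper, we ask how the error of the first stage is passed on to the second. The main theorem of \cite{cdgz} states that $\bs\mapsto\bv^*$ is locally Lipschitz from $W^{1,\infty}$ to $L^2$ when $|\bs|^2+\nabla\cdot\bs\ge0$. This leaves a gap between the theory and the method. Score matching controls a mean-square error, which bounds neither the supremum of the error nor its derivatives. Moreover, the sign condition excludes densities with an interior peak. Variable and anisotropic diffusion are also left open in \cite{cdgz}.

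Other recent work addresses neighboring questions. Liu and Liu \cite{liu} and Schwank and Drton \cite{sd1,sd2} study when a stationary law identifies the drift. Nakano \cite{nakano} gives error bounds for a Galerkin estimator of gradient drifts. Khelifa et al.\ \cite{khelifa} analyze score errors in diffusion models through a weighted Helmholtz decomposition. In our problem the decomposition itself changes with the estimated score. The closest analytical results concern elliptic equations with rough drift. Boccardo \cite{boccardo} bounds the logarithm of the solution for drifts in $L^2$. Casado-D\'iaz \cite{casado} proves convergence of solutions, without a rate, for drifts converging weakly in $L^d$. Lee \cite{lee} obtains a priori estimates when the rough part of the drift is the gradient of a bounded $H^1$ function. To our knowledge, the theorem of \cite{cdgz} is the only earlier stability result for the minimal-energy velocity.

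We close the gap with two theorems. Theorem~\ref{thm:main} is a global Lipschitz estimate from $L^2$ to $L^2$ at every reference score in $L^p$, $p>d$, for general diffusion matrices. The estimated score need not be bounded, differentiable, a gradient, or close to the reference. Theorem~\ref{thm:sharp} gives the optimal constant for scores of densities under isotropic diffusion. Apart from the noise level, this constant depends only on the ratio of the peak of the density to its smallest boundary value.

Section~\ref{sec:back} recalls the equation and the known theorem. Section~\ref{sec:main} states our results, Section~\ref{sec:ex} tests their sharpness on explicit examples, and Section~\ref{sec:con} concludes. The proofs are in Appendix~\ref{sec:app}.

\section{Background}\label{sec:back}

Throughout, $\Omega\subset\R^d$ is a nonempty bounded open set of diameter $\ell$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Vectors carry the Euclidean norm and matrices the operator norm.

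\subsection{Invariant measures and the score-based Fokker--Planck equation}

An invariant density of $\rd X_t=\bv(X_t)\,\rd t+\sqrt{2\Sigma(X_t)}\,\rd W_t$ satisfies $\nabla\cdot(\rho\bv)=\nabla\cdot(\nabla\cdot(\Sigma\rho))$. If $\rho$ is positive with score $\bs$, division by $\rho$ gives
\begin{equation}\label{eq:fp}
\bs\cdot(\bv-\bb_\bs)+\nabla\cdot(\bv-\bb_\bs)=0,
\qquad \bb_\bs:=\Sigma\bs+\nabla\cdot\Sigma .
\end{equation}
For $\Sigma=DI$ with a constant $D>0$, this is the equation used in \cite{cdgz}:
\begin{equation}\label{eq:fpD}
\bs\cdot\bv+\nabla\cdot\bv=Dq_\bs,\qquad q_\bs:=|\bs|^2+\nabla\cdot\bs .
\end{equation}

\subsection{Score estimation}

The population loss of score matching \cite{hyvarinen} is, up to a factor and an additive constant,
\begin{equation}\label{eq:loss}
\|\ts-\bs\|_{L^2(\rho)}^2=\int_\Omega|\ts-\bs|^2\rho\,\rd\bx .
\end{equation}
The denoising version \cite{vincent} minimizes the same quantity for a smoothed density. The estimate $\ts$ is usually a vector-valued network, so it need not be the score of any density. Equation \eqref{eq:fp} must therefore be studied for general vector fields.

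\subsection{The known well-posedness theorem}

Theorem~3.1 of \cite{cdgz} reads as follows. Let $\Omega$ be a Lipschitz domain, $\Sigma=DI$, $\bs\in W^{1,\infty}$ and $q_\bs\ge0$. Then \eqref{eq:fpD} has a unique solution $\bv^*(\bs)$ of least $L^2$ norm, and
\begin{equation}\label{eq:old}
\|\bv^*(\ts)-\bv^*(\bs)\|\le C\|\ts-\bs\|_{W^{1,\infty}}
\end{equation}
for $\ts$ in some $W^{1,\infty}$ neighborhood of $\bs$. A remark there relaxes the sign condition to $\|q_\bs^-\|_\infty<C_P^{-2}$, where $C_P$ is the Poincar\'e constant for functions of mean zero. For the score of a density we have $q_\bs=\Delta\rho/\rho$, so $q_\bs\ge0$ says that $\rho$ is subharmonic.

The statement and the existence lemma in \cite{cdgz} impose no boundary condition on $\bv$, while the stability argument there brings in the no-flux condition. These are different problems. We treat the problem as stated first and the no-flux problem in Section~\ref{sec:noflux}. Our proofs do not rely on those of \cite{cdgz}.

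\section{Well-posedness in the score matching norm}\label{sec:main}

\subsection{Problem reformulation and overview}

Fix an exponent $p\in[2,\infty]$ with $p>d$. We assume $\Sigma\in L^\infty(\Omega;\R^{d\times d})$ and $\nabla\cdot\Sigma\in L^p(\Omega;\R^d)$. Ellipticity is not needed. For $\bs\in L^2(\Omega;\R^d)$, put
\[
\nabla_\bs\varphi:=\nabla\varphi-\varphi\bs .
\]
With \eqref{eq:fp} understood in distributions, the reconstruction problem is
\begin{equation}\label{eq:prob}
\begin{aligned}
&\underset{\bv\in L^2(\Omega;\R^d)}{\text{minimize}}\quad\|\bv\|^2\\
&\text{subject to}\quad(\bv-\bb_\bs,\nabla_\bs\varphi)=0\quad\text{for all }\varphi\in C_c^\infty(\Omega).
\end{aligned}
\end{equation}
If $\Sigma=DI$ and $\bs\in W^{1,\infty}$, every feasible $\bv$ has $\nabla\cdot\bv=Dq_\bs-\bs\cdot\bv\in L^2$. In that case \eqref{eq:prob} is exactly the problem posed over $H(\mathrm{div};\Omega)$ in \cite{cdgz}.

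Let $\mathcal R_\bs$ be the $L^2$ closure of $\{\nabla_\bs\varphi:\varphi\in C_c^\infty(\Omega)\}$, and let $P_\bs$ be the orthogonal projection onto it. The feasible set is $\bb_\bs+\mathcal R_\bs^\perp$, so its unique element of least norm is
\begin{equation}\label{eq:proj}
\bv^*(\bs)=P_\bs\bb_\bs .
\end{equation}
Stability thus depends on how $P_\bs$ varies with $\bs$. The usual perturbation theory of least squares problems \cite{stewart} would require $\nabla_\ts-\nabla_\bs$ to be small as an operator from $H_0^1$ to $L^2$. For $d\ge2$ and an error that is merely in $L^2$, this operator need not even be bounded. We avoid the difficulty by introducing a Lagrange multiplier for the reference score only. Its equation is then tested with bounded nonlinear functions of the test functions of the perturbed problem.

\subsection{Global stability for general scores and diffusion}

\begin{theorem}[Well-posedness of \eqref{eq:prob}]\label{thm:main}
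For every $\bs\in L^2(\Omega;\R^d)$, problem \eqref{eq:prob} has a unique minimizer $\bv^*(\bs)$. If $\bs\in L^p(\Omega;\R^d)$, then for every $\ts\in L^2(\Omega;\R^d)$,
\begin{equation}\label{eq:main}
\|\bv^*(\ts)-\bv^*(\bs)\|\le\big(\|\Sigma\|_\infty+C_0\|\bb_\bs\|_p\big)\,\|\ts-\bs\| .
\end{equation}
The constant $C_0$ depends only on $\Omega$, $p$ and an upper bound for $\|\bs\|_p$. For $p=\infty$ one may take, in every dimension,
\begin{equation}\label{eq:C0}
C_0=30\,\ell\,e^{4\ell\|\bs\|_\infty}.
\end{equation}
\end{theorem}

\begin{rem}
Since $\|\ts-\bs\|\le|\Omega|^{1/2}\|\ts-\bs\|_\infty$, the theorem gives \eqref{eq:old} for all $\bs,\ts\in W^{1,\infty}$, with no condition on $q_\bs$ and no restriction to a neighborhood.
\end{rem}

The constant in \eqref{eq:main} does not involve $\ts$. The inequality can therefore be averaged over the training data for any estimator, with no control of the size or the derivatives of the trained network.

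\subsection{The optimal constant for scores of densities}

We say that $\rho\in H^1(\Omega)$ satisfies $\rho\ge m$ on $\partial\Omega$ if $(m-\rho)_+\in H_0^1(\Omega)$. When $\rho$ is continuous on $\overline\Omega$, this holds with $m=\min_{\partial\Omega}\rho$.

\begin{theorem}[Optimal stability constant]\label{thm:sharp}
Let $\Sigma=DI$. Let $\rho$ be a bounded positive function with $\log\rho\in H^1(\Omega)$ and $\rho\ge m>0$ on $\partial\Omega$. Put
\[
\bs=\nabla\log\rho,\qquad\kappa=\|\rho\|_\infty/m .
\]
\begin{enumerate}[(i)]
\item For every $\ts\in L^2(\Omega;\R^d)$,
\begin{equation}\label{eq:weighted}
\big\|\bv^*(\ts)-\bv^*(\bs)-D(\ts-\bs)\big\|\le\frac Dm\,\|\rho\,(\ts-\bs)\| .
\end{equation}
Hence, both for $X=L^2(\Omega)$ and for $X=L^2(\rho)$,
\begin{equation}\label{eq:plus}
\|\bv^*(\ts)-\bv^*(\bs)\|_X\le D(\kappa+1)\|\ts-\bs\|_X .
\end{equation}
\item If $\kappa\ge10$, then for every $\ts\in L^2(\Omega;\R^d)$,
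\begin{equation}\label{eq:minus}
\|\bv^*(\ts)-\bv^*(\bs)\|\le D(\kappa-1)\|\ts-\bs\| .
\end{equation}
\item Suppose that $d\ge2$, that $\rho$ is positive and Lipschitz on $\overline\Omega$, and that $\rho=m$ on $\partial\Omega$. Then \eqref{eq:minus} fails with any constant smaller than $D(\kappa-1)$, even if $\|\ts-\bs\|_{W^{1,\infty}}$ is required to be arbitrarily small.
\end{enumerate}
\end{theorem}

\begin{rem}
Here the reference score is only required to be in $L^2$, and $\rho$ may come arbitrarily close to zero inside $\Omega$. Some lower bound on $\kappa$ is needed in (ii), by Example~\ref{ex:norm}. We do not claim that $10$ is the least one.
\end{rem}

With $X=L^2(\rho)$, estimate \eqref{eq:plus} links the two stages of the method directly. If the expected value of \eqref{eq:loss} is at most $\varepsilon^2$, then the expected squared $L^2(\rho)$ error of the minimal-energy velocity is at most $D^2(\kappa+1)^2\varepsilon^2$. Every mean-square convergence rate for the score passes to the velocity without loss.

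\subsection{The no-flux boundary condition}\label{sec:noflux}

Let $\Omega$ be Lipschitz. Adding the condition $(\bv-\bb_\bs)\cdot\bm n=0$ on $\partial\Omega$ amounts to imposing the constraint in \eqref{eq:prob} for all $\varphi\in H^1\cap L^\infty$. The projection argument again gives a unique minimizer, which we call $\bv^0(\bs)$.

\begin{proposition}[No-flux problem]\label{prop:noflux}
\leavevmode
\begin{enumerate}[(i)]
\item If $\Sigma=DI$, then $\bv^0(\bs)=D\bs$ for every $\bs\in L^2(\Omega;\R^d)$.
\item Let $\bs=\nabla\log\rho$ with $\log\rho\in H^1\cap L^\infty$, and suppose that $\bb_\bs/\rho$ is not curl-free. Then there is $\bh\in C_c^\infty(\Omega;\R^d)$ such that $\bv^0(\bs+\varepsilon\bh)\not\to\bv^0(\bs)$ in $L^2$ as $\varepsilon\to0$.
\end{enumerate}
\end{proposition}

For isotropic diffusion, global $L^2$ stability therefore holds under either reading of \cite{cdgz}. For general diffusion, Theorem~\ref{thm:main} has no analogue under the no-flux condition. For instance, (ii) applies to $\Sigma=\operatorname{diag}(1,2)$ and $\rho\propto e^{-|\bx|^2/2}$, where $\bb_\bs/\rho=-\Sigma\nabla(1/\rho)$. The underlying phenomenon was found by Csat\'o and Dacorogna \cite{cd}; see also \cite{bc}. The boundary value problem for $\nabla\cdot\bm u+\bs\cdot\bm u=f$ has a compatibility condition when $\bs$ is a gradient, and loses it when $\bs$ has nonzero curl.

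\section{Examples}\label{sec:ex}

In this section $\Sigma=DI$ and $\Omega$ is the unit ball of $\R^d$, $d\ge2$. The lower bounds in Examples~\ref{ex:ou} and~\ref{ex:crit} come from Lemma~\ref{lem:lower}.

\begin{example}[\textbf{Ornstein--Uhlenbeck process}]\label{ex:ou}
The drift $\bv=-\bx$ with reflection at the boundary has $\rho\propto e^{-|\bx|^2/(2D)}$ and $\bs=-\bx/D$.
\end{example}

Here $\|q_\bs^-\|_\infty=d/D$, and the test function $x_1$ shows that $C_P^{-2}\le d+2$. Both hypotheses of \cite{cdgz} thus fail for $D\le1/2$. Theorem~\ref{thm:sharp} applies for all $D$, with $\kappa=e^{1/(2D)}$. For $D\le1/(2\log10)$ it gives the exact value
\[
\sup_{\ts\in L^2,\ \ts\ne\bs}\frac{\|\bv^*(\ts)-\bv^*(\bs)\|}{\|\ts-\bs\|}=D\big(e^{1/(2D)}-1\big).
\]
Measuring the score error in a stronger norm does not remove the exponential growth. Fix a nonzero smooth field $\bh=\chi(|\bx|)(-x_2,x_1,0,\dots,0)$ supported in $\{|\bx|<1/2\}$. Its product with any smooth radial function is divergence-free. By Lemma~\ref{lem:lower}, any constant in \eqref{eq:old} is at least
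\[
D\big(e^{3/(8D)}-1\big)\,\|\bh\|/\|\bh\|_{W^{1,\infty}} .
\]
Since $\ell\|\bs\|_\infty=2/D$, an exponential factor as in \eqref{eq:C0} is unavoidable.

\begin{example}[\textbf{Uniform density}]\label{ex:norm}
Let $\bs=0$ and $\ts=\nabla\eta$ with $0\ne\eta\in C_c^\infty(\Omega)$.
\end{example}

We have $\ts=\nabla_\ts(e^\eta-1)\in\mathcal R_\ts$, so $\bv^*(\ts)-\bv^*(\bs)=D\ts$. For $q<2$, H\"older's inequality gives $\|\ts\|_q\le|\operatorname{supp}\eta|^{1/q-1/2}\|\ts\|$. Shrinking the support shows that the $L^2$ norm on the right of \eqref{eq:main} cannot be replaced by an $L^q$ norm.

\begin{example}[\textbf{A score of critical integrability}]\label{ex:crit}
Let $\rho$ be proportional to $r=(1-\log|\bx|)^{1/4}$.
\end{example}

Then $|\bs|=\frac14|\bx|^{-1}(1-\log|\bx|)^{-1}$ belongs to $L^d$. Also $|\nabla r|=\frac14|\bx|^{-1}(1-\log|\bx|)^{-3/4}$ belongs to $L^2$, and $r-1\in H_0^1$. The score is bounded on $\Omega\cap\{x_1>a\}$ for each $a>0$, while $r\to\infty$ at the origin. Lemma~\ref{lem:lower} therefore applies with arbitrarily large $N$. No Lipschitz estimate from $L^2$ to $L^2$ holds at $\bs$, even locally. So Theorem~\ref{thm:main} is false for $p=d$.

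\section{Conclusion}\label{sec:con}

We have shown that mean-square accuracy of the score is enough for the minimal-energy reconstruction. The estimate is global, places no further condition on the estimator, and covers variable anisotropic diffusion. For isotropic diffusion and $\kappa\ge10$, the worst possible amplification of the score error is exactly $D(\kappa-1)$ in every dimension $d\ge2$. This factor can be exponentially large at small noise, and that sensitivity belongs to the optimization problem itself.

As in \cite{cdgz}, the results concern exact minimizers. The minimal-energy velocity need not be the drift that generated the data, since an invariant density does not determine the drift. It remains to account for the error of the numerical optimizer and to treat reconstructions in which some velocity components are prescribed.

\begin{thebibliography}{99}\small
\bibitem{node} R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. \emph{Adv. Neural Inf. Process. Syst.}, 31, 2018.
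\bibitem{sindy} S.~L. Brunton, J.~L. Proctor, and J.~N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. \emph{Proc. Natl. Acad. Sci. USA}, 113:3932--3937, 2016.
\bibitem{yang} Y.~Yang, L.~Nurbekyan, E.~Negrini, R.~Martin, and M.~Pasha. Optimal transport for parameter identification of chaotic dynamics via invariant measures. \emph{SIAM J. Appl. Dyn. Syst.}, 22:269--310, 2023.
\bibitem{botvinick} J.~Botvinick-Greenhouse, R.~Martin, and Y.~Yang. Learning dynamics on invariant measures using PDE-constrained optimization. \emph{Chaos}, 33(6), 2023.
\bibitem{cdgz} Y.~Chen, S.~Das, W.~Guo, and X.~Zhong. Physics-informed machine learning for reconstruction of dynamical systems with invariant measure score matching. arXiv:2601.12675, 2026.
\bibitem{hyvarinen} A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.}, 6:695--709, 2005.
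\bibitem{vincent} P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Comput.}, 23:1661--1674, 2011.
\bibitem{pinn} M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.
\bibitem{liu} H.~Liu and Z.~Liu. Inversions of stochastic processes from ergodic measures of nonlinear SDEs. arXiv:2512.01307, 2025.
\bibitem{sd1} R.~Schwank and M.~Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467, 2026.
\bibitem{sd2} R.~Schwank and M.~Drton. Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288, 2026.
\bibitem{nakano} Y.~Nakano. An inverse-stochastic-control Galerkin estimator for drift potentials. arXiv:2610.04268, 2026.
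\bibitem{khelifa} N.~B. Khelifa, R.~E. Turner, and R.~Venkataramanan. Diffusion models observe only gradients: A geometric perspective on score matching errors. arXiv:2606.06179, 2026.
\bibitem{boccardo} L.~Boccardo. Dirichlet problems with singular convection terms and applications. \emph{J. Differential Equations}, 258:2290--2314, 2015.
\bibitem{casado} J.~Casado-D\'iaz. An elliptic problem in dimension $N$ with a varying drift term bounded in $L^N$. arXiv:2403.03115, 2024.
\bibitem{lee} H.~Lee. Notes on linear elliptic equations with $L^2$-gradient perturbations and singular zero-order coefficients. arXiv:2609.06227, 2026.
\bibitem{stewart} G.~W. Stewart. On the perturbation of pseudo-inverses, projections and linear least squares problems. \emph{SIAM Rev.}, 19:634--662, 1977.
\bibitem{cd} G.~Csat\'o and B.~Dacorogna. A Dirichlet problem involving the divergence operator. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 33:829--848, 2016.
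\bibitem{bc} P.~Bousquet and G.~Csat\'o. The equation $\operatorname{div}u+\langle a,u\rangle=f$. arXiv:1901.05783, 2019.
\bibitem{gt} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{ff} H.~Federer and W.~H. Fleming. Normal and integral currents. \emph{Ann. of Math.}, 72:458--520, 1960.
\bibitem{eg} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{bm} G.~Bottaro and M.~E. Marina. Problema di Dirichlet per equazioni ellittiche di tipo variazionale su insiemi non limitati. \emph{Boll. Un. Mat. Ital. (4)}, 8:46--56, 1973.
\bibitem{stampacchia} G.~Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier}, 15:189--258, 1965.
\bibitem{lu} O.~A. Ladyzhenskaya and N.~N. Ural'tseva. \emph{Linear and Quasilinear Elliptic Equations}. Academic Press, 1968.
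\end{thebibliography}

\appendix
\section{Proofs of the main results}\label{sec:app}

Section~\ref{sub:pre} collects standard facts and a perturbation identity. Section~\ref{sub:mult} constructs and bounds the Lagrange multiplier. Theorem~\ref{thm:main} is proved in Section~\ref{sub:main}, Theorem~\ref{thm:sharp} in Section~\ref{sub:sharp}, and Proposition~\ref{prop:noflux} in Section~\ref{sub:noflux}.

\subsection{Preliminaries}\label{sub:pre}

We use the product, chain and truncation rules for Sobolev functions \cite[Chapter~7]{gt}, together with these standard consequences. The gradient of an $H^1$ function vanishes almost everywhere on each level set. The product of a function in $H^1\cap L^\infty$ and one in $H_0^1\cap L^\infty$ lies in $H_0^1$. If $u\in H^1$ and $0\le u\le\bar u$ with $\bar u\in H_0^1$, then $u\in H_0^1$. Each function in $H_0^1\cap L^\infty$ is the limit, in $H^1$ and almost everywhere, of a uniformly bounded sequence in $C_c^\infty(\Omega)$. We write $T_tu=\max\{-t,\min\{u,t\}\}$.

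Because $p>d$ and $p\ge2$, the inequalities of H\"older and Sobolev give $S=S(\Omega,p)$ such that
\begin{equation}\label{eq:S}
\|au\|\le S\|a\|_p\|\nabla u\|,\qquad a\in L^p,\ u\in H_0^1 .
\end{equation}
For $p=\infty$ we take $S=\ell$, by Poincar\'e's inequality. Let $\omega_d$ be the volume of the unit ball and $c_d=(d\,\omega_d^{1/d})^{-1}$. The sharp Sobolev inequality $\|u\|_{d/(d-1)}\le c_d\|\nabla u\|_1$ \cite{ff} implies
\begin{equation}\label{eq:iso}
\|u\|_1\le c_d\,|\{u\ne0\}|^{1/d}\,\|\nabla u\|_1,\qquad u\in H_0^1 .
\end{equation}
We also use the isodiametric inequality $|\Omega|\le\omega_d(\ell/2)^d$ \cite{eg}.

Given $\bs,\ts\in L^2(\Omega;\R^d)$, we abbreviate $P=P_\bs$, $\tP=P_\ts$ and $\tQ=I-\tP$.

\begin{lemma}[Perturbation identity]\label{lem:id}
Let $\lambda\in H_0^1$ with $\lambda\bs\in L^2$. Then $\nabla_\bs\lambda\in\mathcal R_\bs$. Suppose further that $P\bb=\nabla_\bs\lambda$ for some $\bb\in L^2$, and that $\bh=\ts-\bs$ satisfies $\lambda\bh\in L^2$. Then, with $\bw=\bb-P\bb$,
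\begin{equation}\label{eq:id}
\tP\bb-P\bb=\tP\bw-\tQ(\lambda\bh).
\end{equation}
\end{lemma}

\begin{proof}
For bounded $\lambda$, the first claim follows from uniformly bounded smooth approximation and dominated convergence. In general, $\nabla_\bs T_t\lambda\to\nabla_\bs\lambda$ in $L^2$ as $t\to\infty$. For the second claim, note that $P\bb=\nabla_\ts\lambda+\lambda\bh$, and that $\nabla_\ts\lambda\in\mathcal R_\ts$ by the first claim. Hence $\tQ P\bb=\tQ(\lambda\bh)$. Finally, $\tP\bb-P\bb=\tP\bw-\tQ P\bb$.
\end{proof}

\subsection{Existence and regularity of the multiplier}\label{sub:mult}

The following lemma takes the place of the sign condition. For finite $p$, its proof uses the slicing method of Bottaro and Marina \cite{bm}.

\begin{lemma}[Gronwall-type inequality]\label{lem:gron}
Let $\bs\in L^p$. There is $\Gamma\ge1$, depending only on $\Omega$, $p$ and an upper bound for $\|\bs\|_p$, with the following property. If $u\in H_0^1$, $0\le G\in L^2$ and $|\nabla u|\le G+|\bs||u|$ almost everywhere, then
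\begin{equation}\label{eq:gron}
\|\nabla u\|\le\|G\|+\|u\bs\|\le\Gamma\|G\| .
\end{equation}
For $p=\infty$ one may take $\Gamma=e^{\ell\|\bs\|_\infty}$.
\end{lemma}

\begin{proof}
Only the second inequality needs proof. Let $p=\infty$ and $M=\|\bs\|_\infty$. Translate so that $\Omega\subset\{0<x_1<\ell\}$, and extend $u$ and $G$ by zero. On almost every line parallel to the first axis, $u$ is absolutely continuous and vanishes at $x_1=0$. Gronwall's inequality gives
\begin{equation}\label{eq:line}
|u(x_1,\bx')|\le\int_0^{x_1}e^{M(x_1-y)}G(y,\bx')\,\rd y .
\end{equation}
By Young's convolution inequality, $M\|u\|\le(e^{M\ell}-1)\|G\|$, which proves \eqref{eq:gron}.

Now let $p<\infty$, and fix a positive integer $J\ge(2S\|\bs\|_p)^p$. The function
\[
t\mapsto\int_{\{|u|<t,\ \nabla u\ne0\}}|\bs|^p\,\rd\bx
\]
is continuous, because $\nabla u=0$ almost everywhere on each level set. We can therefore choose $0=t_0\le t_1\le\dots\le t_J=\infty$ so that the sets $E_j=\{t_{j-1}<|u|<t_j,\ \nabla u\ne0\}$ satisfy $S\|\bs\|_{L^p(E_j)}\le\frac12$. Put $y_j=\|\nabla T_{t_j}u\|$. Since $u=T_{t_j}u$ on $E_j$, inequality \eqref{eq:S} gives
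\[
y_j\le y_{j-1}+\|\nabla u\|_{L^2(E_j)}\le y_{j-1}+\|G\|+\tfrac12y_j .
\]
As $y_0=0$, we get $\|\nabla u\|=y_J\le2^{J+1}\|G\|$. By \eqref{eq:S}, we may take $\Gamma=1+2^{J+1}S\|\bs\|_p$.
\end{proof}

Set
\[
\delta=\frac1d-\frac1p,\qquad \ell_p=2c_d\Big(1+\frac1\delta\Big)|\Omega|^\delta,\qquad\Lambda=\ell_p\,e^{1+\ell_p\|\bs\|_p}.
\]
The isodiametric inequality gives $\ell_\infty\le(1+1/d)\ell\le2\ell$. The supremum bound below follows the level set method of \cite{stampacchia,lu}, applied to a logarithm as in \cite{boccardo}.

\begin{lemma}[Existence and bounds]\label{lem:mult}
Let $\bs,\bb\in L^p$ and $\bw=\bb-P\bb$. Then $P\bb=\nabla_\bs\lambda$ for a unique $\lambda\in H_0^1$, and
\begin{align}
\|\lambda\|_\infty&\le\Lambda\|\bb\|_p,\label{eq:sup}\\
\|u\bw\|&\le(S+2\Lambda)\|\bb\|_p\|\nabla u\|\qquad\text{for all }u\in C_c^\infty(\Omega).\label{eq:cacc}
\end{align}
\end{lemma}

\begin{proof}
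The operator $\nabla_\bs:H_0^1\to L^2$ is bounded by \eqref{eq:S}. Lemma~\ref{lem:gron} with $G=|\nabla_\bs u|$ gives $\|\nabla u\|\le\Gamma\|\nabla_\bs u\|$. So the operator is injective with closed range $\mathcal R_\bs$. This yields $\lambda$, which minimizes $\|\bb-\nabla_\bs u\|$ over $u\in H_0^1$.

To prove \eqref{eq:sup}, assume $\bb\ne0$ and put $\beta=\ell_p\|\bb\|_p$ and $\zeta=\log(1+|\lambda|/\beta)\in H_0^1$. For $k\ge0$ let $t=\beta(e^k-1)$ and $A_k=\{\zeta>k\}=\{|\lambda|>t\}$. The field $\bb-\nabla_\bs T_t\lambda$ equals $\bw$ almost everywhere outside $A_k$, and equals $\bb+t\operatorname{sgn}(\lambda)\bs$ on $A_k$. Minimality of $\lambda$ thus gives
\[
\|\bw\|_{L^2(A_k)}\le\|\bb\|_{L^2(A_k)}+t\|\bs\|_{L^2(A_k)} .
\]
Since $\nabla\lambda=\bb-\bw+\lambda\bs$, we have $|\nabla\zeta|\le(|\bb|+|\bw|)/(\beta+t)+|\bs|$ on $A_k$. Therefore
\[
\|\nabla\zeta\|_{L^2(A_k)}\le\frac2\beta\|\bb\|_{L^2(A_k)}+2\|\bs\|_{L^2(A_k)}
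\le2\big(\ell_p^{-1}+\|\bs\|_p\big)|A_k|^{1/2-1/p}.
\]
Let $Y(k)=\int_\Omega(\zeta-k)_+\,\rd\bx$. By \eqref{eq:iso} and the Cauchy--Schwarz inequality,
\[
Y(k)\le\Theta|A_k|^{1+\delta},\qquad\Theta:=2c_d\big(\ell_p^{-1}+\|\bs\|_p\big).
\]
The function $Y$ is Lipschitz with $Y'(k)=-|A_k|$ almost everywhere. As long as $Y>0$, it follows that
\[
\big(Y^{\delta/(1+\delta)}\big)'\le-\frac{\delta}{1+\delta}\,\Theta^{-1/(1+\delta)} .
\]
Since $Y(0)\le\Theta|\Omega|^{1+\delta}$, the function $Y$ vanishes at $k=(1+1/\delta)\Theta|\Omega|^\delta=1+\ell_p\|\bs\|_p$. This number bounds $\zeta$, and \eqref{eq:sup} follows.

For \eqref{eq:cacc}, we use that $\bw$ is orthogonal to $\nabla_\bs(u^2\lambda)=u^2(\bb-\bw)+2u\lambda\nabla u$. This gives
\[
\|u\bw\|^2=(u\bw,\,u\bb+2\lambda\nabla u)\le\|u\bw\|\big(\|u\bb\|+2\|\lambda\|_\infty\|\nabla u\|\big).
\]
Now apply \eqref{eq:S} and \eqref{eq:sup}.
\end{proof}

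\subsection{Well-posedness of the constrained optimization}\label{sub:main}

\begin{lemma}[Stability of the projection]\label{lem:proj}
Let $\bs,\bb\in L^p$ and $\ts\in L^2$. Then
\[
\|\tP\bb-P\bb\|\le\Gamma^2(2S+5\Lambda)\,\|\bb\|_p\,\|\ts-\bs\| .
\]
\end{lemma}

\begin{proof}
Assume $\bh=\ts-\bs\ne0$, and take $\lambda$ and $\bw$ from Lemma~\ref{lem:mult}. The last term of \eqref{eq:id} has norm at most $\Lambda\|\bb\|_p\|\bh\|$. Since $\Gamma\ge1$, it suffices to show that
\begin{equation}\label{eq:Pw}
\|\tP\bw\|\le2\Gamma^2(S+2\Lambda)\|\bb\|_p\|\bh\| .
\end{equation}
Let $\varphi\in C_c^\infty(\Omega)$, and put
\[
\bg=\nabla_\ts\varphi,\qquad G=\big(|\bg|^2+|\bh|^2\big)^{1/2},\qquad u=\operatorname{arsinh}\varphi\in C_c^\infty(\Omega).
\]
From $\nabla\varphi=\bg+\varphi\bh+\varphi\bs$ we obtain
\[
\nabla u=\frac{\bg+\varphi\bh}{\sqrt{1+\varphi^2}}+\bs\tanh u .
\]
Hence $|\nabla u|\le G+|\bs||u|$, and \eqref{eq:gron} holds for this pair $u,G$. The same formula for $\nabla\varphi$ gives
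\[
\bg-\nabla_\bs(\arctan\varphi)=\frac{\varphi\,(\varphi\bg-\bh)}{1+\varphi^2}+\theta\,\bs,
\qquad\theta:=\arctan\varphi-\frac{\varphi}{1+\varphi^2}.
\]
The first term on the right has length at most $|\tanh u|\,G\le|u|G$. As a function of $u$, the quantity $\theta$ vanishes at $0$ and has derivative $2\sinh^2u/\cosh^3u\in[0,2|u|]$. So $|\theta|\le u^2$, and
\[
|\bg-\nabla_\bs(\arctan\varphi)|\le|u|\,\big(G+|\bs||u|\big).
\]
The field $\bw$ is orthogonal to $\nabla_\bs(\arctan\varphi)$. Using \eqref{eq:cacc} and \eqref{eq:gron}, we conclude that
\[
|(\bw,\bg)|\le\|u\bw\|\big(\|G\|+\|u\bs\|\big)\le\Gamma^2(S+2\Lambda)\|\bb\|_p\big(\|\bg\|^2+\|\bh\|^2\big).
\]
This holds for every $\varphi$. If $\bg\ne0$, we apply it to $\varphi\|\bh\|/\|\bg\|$ and find
\[
|(\bw,\bg)|\le2\Gamma^2(S+2\Lambda)\|\bb\|_p\|\bh\|\,\|\bg\| .
\]
The fields $\bg$ are dense in $\mathcal R_\ts$, so \eqref{eq:Pw} follows.
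\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence and uniqueness were shown in \eqref{eq:proj}. That formula also gives
\[
\bv^*(\ts)-\bv^*(\bs)=\tP\big(\Sigma(\ts-\bs)\big)+(\tP-P)\bb_\bs .
\]
Lemma~\ref{lem:proj} yields \eqref{eq:main} with $C_0=\Gamma^2(2S+5\Lambda)$. For $p=\infty$ and $M=\|\bs\|_\infty$, this constant is at most
\[
e^{2\ell M}\big(2\ell+10\,\ell\,e^{1+2\ell M}\big)\le(2+10e)\,\ell\,e^{4\ell M}\le30\,\ell\,e^{4\ell M}.\qedhere
\]
\end{proof}

\subsection{The optimal constant}\label{sub:sharp}

When $\bs$ is a gradient, the multiplier can be expressed through a solution of an equation that obeys the maximum principle. The next lemma then replaces \eqref{eq:Pw}. Its proof completes a square as in the classical Riccati approach to Hardy inequalities. A truncation at levels that depend on the solution makes the argument work for perturbations of any size.

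\begin{lemma}[Weighted estimate]\label{lem:key}
Let $\log r\in H^1\cap L^\infty$ and $\bs=\nabla\log r$. Let $f\in H^1$ take its values in a compact subinterval of $(0,1)$ and satisfy
\begin{equation}\label{eq:f}
\int_\Omega r^2\,\nabla f\cdot\nabla\phi\,\rd\bx=0\qquad\text{for all }\phi\in H_0^1 .
\end{equation}
Then for every $\ts=\bs+\bh\in L^2$,
\begin{equation}\label{eq:key}
\|\tP(r\nabla f)\|^2\le\frac74\int_\Omega r^2f(1-f)|\bh|^2\,\rd\bx .
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi\in C_c^\infty(\Omega)$, $\phi=\varphi/r$ and $\bm\gamma=\nabla\phi-\phi\bh$, so that $\nabla_\ts\varphi=r\bm\gamma$. Define
\[
\tau=\frac13\Big(\frac1{1-f}-\frac1f\Big),\qquad
\psi=\phi+\frac\tau2\phi^2,\qquad
\Psi=\max\Big\{\frac{f-1}2,\ \min\Big\{\psi,\frac f2\Big\}\Big\}.
\]
The function $\Psi$ is in $H^1$ and vanishes wherever $\varphi$ does, so $\Psi\in H_0^1$. We claim that, almost everywhere,
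\begin{equation}\label{eq:point}
2\nabla f\cdot(\bm\gamma-\nabla\Psi)\le|\bm\gamma|^2+\tfrac74f(1-f)|\bh|^2 .
\end{equation}

Where $\Psi$ equals $f/2$ or $(f-1)/2$, we have $\nabla\Psi=\frac12\nabla f$ almost everywhere. There the left side of \eqref{eq:point} is $2\nabla f\cdot\bm\gamma-|\nabla f|^2\le|\bm\gamma|^2$.

On the remaining set, $\Psi=\psi$ and $f-1<2\psi<f$. Write $\tau'=\rd\tau/\rd f$. A direct calculation gives
\[
\tau'-\tau^2=\frac{2(1-f+f^2)}{9f^2(1-f)^2}>0 .
\]
We have $\nabla\psi=(1+\tau\phi)(\bm\gamma+\phi\bh)+\frac12\tau'\phi^2\nabla f$ and $(1+\tau\phi)^2=1+2\tau\psi$. With $\bm\xi=\phi\nabla f$, it follows that
\begin{align*}
2\nabla f\cdot(\bm\gamma-\nabla\psi)
&=-2\tau\,\bm\xi\cdot\bm\gamma-2(1+\tau\phi)\,\bm\xi\cdot\bh-\tau'|\bm\xi|^2\\
&\le|\bm\gamma|^2-2(1+\tau\phi)\,\bm\xi\cdot\bh-(\tau'-\tau^2)|\bm\xi|^2\\
&\le|\bm\gamma|^2+\frac{1+2\tau\psi}{\tau'-\tau^2}\,|\bh|^2 .
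\end{align*}
If $f\ge\frac12$, then $\tau\ge0$, so $1+2\tau\psi\le1+\tau f=\frac{2-f}{3(1-f)}$. Therefore
\[
\frac{1+2\tau\psi}{\tau'-\tau^2}\le f(1-f)\,\frac{3f(2-f)}{2(1-f+f^2)}\le\frac74f(1-f).
\]
The last step is equivalent to $13f^2-19f+7\ge0$, which holds because the discriminant is $-3$. If $f<\frac12$, then $\tau<0$ and $1+2\tau\psi\le1+|\tau|(1-f)$. Replacing $f$ by $1-f$ changes the sign of $\tau$ and preserves $\tau'-\tau^2$, so the same bound results. This proves \eqref{eq:point}.

Multiply \eqref{eq:point} by $r^2$ and integrate. The term with $\nabla\Psi$ vanishes by \eqref{eq:f}. Thus $2(r\nabla f,\bg)-\|\bg\|^2$ is at most the right side of \eqref{eq:key} for $\bg=\nabla_\ts\varphi$, and by density for all $\bg\in\mathcal R_\ts$. Take $\bg=\tP(r\nabla f)$.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
Let $d\ge2$ and $\Sigma=DI$. Let $r$ be bounded below by a positive constant, with $\lambda:=r-1\in H_0^1$, and put $\bs=\nabla\log r$. Suppose that $\bs$ is bounded on $\Omega\cap\{x_1>a\}$ for some $a\in\R$, and that $\lambda\ge N>0$ on an open ball $B$ contained in this set. Then there are nonzero Lipschitz fields $\bh$, compactly supported in $B$, with $\nabla\cdot(r\lambda\bh)=0$. Each of them satisfies
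\[
\liminf_{\varepsilon\downarrow0}\frac{\|\bv^*(\bs+\varepsilon\bh)-\bv^*(\bs)\|}{\|\varepsilon\bh\|}\ge DN .
\]
\end{lemma}

\begin{proof}
The function $r$ is Lipschitz on $B$, since $\nabla\log r$ is bounded there. So one such field is $\bh=(r\lambda)^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0)$, where $0\ne\chi\in C_c^\infty(B)$.

Now fix any such $\bh$, and put $\bk=\lambda\bh$ and $\ts=\bs+\varepsilon\bh$ with $0<\varepsilon\le1$. We have $\lambda\bs=\nabla r-\bs\in L^2$ and $\nabla_\bs\lambda=\bs$. Lemma~\ref{lem:id} applies with $\bb=\bs$ and $\bw=0$, and gives
\[
\bv^*(\ts)-\bv^*(\bs)=D\varepsilon\,(\tP\bh-\tQ\bk).
\]
By orthogonality, the norm of this field is at least $D\varepsilon\|\tQ\bk\|$. As $\|\bk\|\ge N\|\bh\|$, it remains to show that $\tP\bk\to0$.

For $\varphi\in C_c^\infty(\Omega)$ we have $(\bk,\nabla_\bs\varphi)=(r\bk,\nabla(\varphi/r))=0$, and hence
\[
|(\bk,\nabla_\ts\varphi)|=\varepsilon|(\bk,\varphi\bh)|\le\varepsilon\|\bk\|\,\|\bh\|_\infty\|\varphi\|_{L^2(B)} .
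\]
On $\Omega\cap\{x_1>a\}$, the field $\ts$ is bounded uniformly in $\varepsilon$. The argument for \eqref{eq:line}, run in the direction of decreasing $x_1$, gives $\|\varphi\|_{L^2(B)}\le C\|\nabla_\ts\varphi\|$ with $C$ independent of $\varepsilon$ and $\varphi$. Thus $\|\tP\bk\|=O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In Steps 1--3 we assume in addition that $\rho$ is bounded below by a positive constant. Write $\bh=\ts-\bs$.

\emph{Step 1: the multiplier.} Fix $0<m'<m$, and put $r=\rho/m'$ and $K=\|r\|_\infty$. By the Lax--Milgram theorem, \eqref{eq:f} has a solution $f\in1/r+H_0^1$. For a suitable constant $C$,
\[
(f-m'/m)_+\le(f-1/r)_++C(m-\rho)_+,\qquad(1/K-f)_+\le(1/r-f)_+ .
\]
Both left sides therefore belong to $H_0^1$. Testing \eqref{eq:f} with them shows that they vanish, so $1/K\le f\le m'/m<1$.

Let $z=rf$, so that $0\le z\le r\le K$. Then $\lambda:=z-1=r(f-1/r)$ lies in $H_0^1\cap L^\infty$, and $\nabla_\bs\lambda=r\nabla f+\bs$. The field $\bw=-r\nabla f$ is orthogonal to $\mathcal R_\bs$, by \eqref{eq:f} and the formula $\nabla_\bs\varphi=r\nabla(\varphi/r)$. Since $\bs=\nabla_\bs\lambda+\bw$, we have $P\bs=\nabla_\bs\lambda$. Lemmas~\ref{lem:id} and~\ref{lem:key} now give
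\begin{gather}
D^{-1}\big(\bv^*(\ts)-\bv^*(\bs)\big)=\tP\bh+\tP\bw-\tQ(\lambda\bh)=\bh+\tP\bw-\tQ(z\bh),\label{eq:diff}\\
\|\tP\bw\|^2\le\frac74\int_\Omega z(r-z)|\bh|^2\,\rd\bx .\label{eq:Pw2}
\end{gather}

\emph{Step 2: part (i).} The fields $\tP\bw$ and $\tQ(z\bh)$ are orthogonal, and
\[
\tfrac74z(r-z)+z^2\le2z(r-z)+z^2\le r^2 .
\]
Hence $\|\tP\bw-\tQ(z\bh)\|\le\|r\bh\|$. Letting $m'\uparrow m$ proves \eqref{eq:weighted}. The triangle inequality then gives \eqref{eq:plus} for $X=L^2(\Omega)$. For $X=L^2(\rho)$, use also $\|\cdot\|_{L^2(\rho)}\le\|\rho\|_\infty^{1/2}\|\cdot\|$ and $\|\rho\bh\|\le\|\rho\|_\infty^{1/2}\|\bh\|_{L^2(\rho)}$.

\emph{Step 3: part (ii).} Here $c:=K-1\ge9$. Put $\bm y=\tP(\lambda\bh)$ and $\bm a=(K-z)\bh$, so that $c\bh=\lambda\bh+\bm a$. By \eqref{eq:diff} and orthogonality,
\begin{equation}\label{eq:split}
D^{-2}\|\bv^*(\ts)-\bv^*(\bs)\|^2
=\big\|c^{-1}\bm y+c^{-1}\tP\bm a+\tP\bw\big\|^2+\|\lambda\bh\|^2-\|\bm y\|^2 .
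\end{equation}
Choose $\alpha=(K-2)/K$ and $\beta=8(K-1)/(7K)$. Then
\[
\frac1{c^2}+\frac1{\alpha c^2}+\frac1\beta=\frac2{c(c-1)}+\frac78\Big(1+\frac1c\Big)\le\frac1{36}+\frac{35}{36}=1 .
\]
By the Cauchy--Schwarz inequality, the first term on the right of \eqref{eq:split} is therefore at most $\|\bm y\|^2+\alpha\|\bm a\|^2+\beta\|\tP\bw\|^2$. We bound $\|\tP\bw\|^2$ by \eqref{eq:Pw2}, using $r\le K$, and note the identity
\[
\alpha(K-z)^2+\tfrac74\beta\,z(K-z)=(K-z)(K+z-2)=c^2-\lambda^2 .
\]
So the right side of \eqref{eq:split} is at most $c^2\|\bh\|^2$. As $m'\uparrow m$, we have $c\to\kappa-1$, and \eqref{eq:minus} follows.

\emph{Step 4: removal of the lower bound.} For large $n$, the function $\rho_n=\max\{\rho,1/n\}$ satisfies the hypotheses with the same $m$ and $\kappa$. Its score $\bs_n=\bs\,\mathbf 1_{\{\rho>1/n\}}$ tends to $\bs$ in $L^2$, and $\rho_n\to\rho$ uniformly. Estimate \eqref{eq:plus} for $\rho_n$, with $\bs$ in the role of $\ts$, shows that $\bv^*(\bs_n)\to\bv^*(\bs)$ in $L^2$. For any fixed $\ts$, the estimates in (i) and (ii) for $\rho_n$ now pass to the limit.

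\emph{Step 5: part (iii).} We may assume $\kappa>1$. With $r=\rho/m$, the function $r-1$ is Lipschitz and vanishes on $\partial\Omega$, so it lies in $H_0^1$. The score is bounded on $\Omega$. For each $0<N<\kappa-1$, continuity gives a ball in $\Omega$ on which $r-1\ge N$. By Lemma~\ref{lem:lower}, any admissible constant is at least $DN$, and the perturbations $\varepsilon\bh$ used there tend to zero in $W^{1,\infty}$. Let $N\uparrow\kappa-1$.
\end{proof}

\subsection{The no-flux problem}\label{sub:noflux}

\begin{proof}[Proof of Proposition~\ref{prop:noflux}]
(i) The field $D\bs$ is feasible. For any feasible $\bv$, the test function $\varphi=1$ gives $(\bv-D\bs,\bs)=0$. Hence $\|\bv\|^2=\|D\bs\|^2+\|\bv-D\bs\|^2$, and the minimizer is $D\bs$.

(ii) The minimizer $\bv^0(\bs)$ is an $L^2$ limit of fields $\nabla_\bs\varphi=\rho\nabla(\varphi/\rho)$, so $\bv^0(\bs)/\rho$ is curl-free. Thus $\bw=\bb_\bs-\bv^0(\bs)$ is nonzero, and we can choose $\bh\in C_c^\infty(\Omega;\R^d)$ with $(\bw,\rho\bh)\ne0$. For $\ts=\bs+\varepsilon\bh$ we have $\nabla_\ts\rho=-\varepsilon\rho\bh$. If $\varepsilon\ne0$, the test function $\varphi=\rho$ therefore forces $(\bv^0(\ts)-\bb_\ts,\rho\bh)=0$. Consequently
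\[
\big(\bv^0(\ts)-\bv^0(\bs),\rho\bh\big)=(\bw+\varepsilon\Sigma\bh,\rho\bh)\longrightarrow(\bw,\rho\bh)\ne0
\qquad\text{as }\varepsilon\to0.\qedhere
\]
\end{proof}

\end{document}
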